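# Uncertain Contraries and Names in ASPIC⁺: Expressivity and Lower Bounds on Dependencies

Claude

*Autonomous unpublished manuscript*

## Abstract

We compare three sources of uncertain defeats in ASPIC⁺: preferences, contraries and rule names. We work in Yuste-Ginel's setting, where there are finitely many arguments, preferences are arbitrary relations, premise-less rules are allowed, uncertain items are resolved independently, and translations may not add arguments. We determine the expressivity order of all eight combinations of these sources. Beyond the obvious inclusions, it is generated by a single fact: uncertain contraries are strictly more expressive than uncertain preferences. We then determine how many dependencies an equivalent abstract framework on $n$ arguments needs in the worst case: $\Theta(n^3)$ for preferences, $n^{(1+o(1))n}$ for names chosen from sets of candidates, and $2^{\Theta(n^2)}$ for contraries. The last bound matches, up to a constant factor in the exponent, the translation that excludes every unwanted graph separately.

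## 1 Introduction

**Context.** An agent may know which arguments are available without knowing which of them defeat which. Abstract argumentation represents this situation by a set of possible graphs, called completions. Defeat-incomplete frameworks [2] let uncertain defeats vary independently, and adding dependencies makes every set of completions on a common domain expressible [5]. In ASPIC⁺ [9], once the arguments are fixed, defeat is determined by the preference relation, the contrariness function and the names of defeasible rules. Any of the three can be uncertain.

**Motivation and previous work.** Uncertain preferences were suggested as a source of uncertain defeats in [1]. Yuste-Ginel [11] shows that they are incomparable with several restricted abstract formalisms, and that frameworks with dependencies subsume them. His paper closes by proposing a comparison with uncertain contrariness functions and uncertain naming conventions, which it leaves undefined. The closest comparison between structured sources of uncertainty is due to Proietti and Yuste-Ginel [10]. They prove that uncertain rules are strictly more expressive than uncertain premises, but both of these sources make arguments uncertain, rather than defeats. To our knowledge, neither the comparison proposed in [11] nor the cost of the corresponding translations has been studied.

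**Focus and methodology.** We define the two missing forms of uncertainty on the pattern of [11], and keep its notion of equivalence. There are two main results.

- Theorem 1 gives the complete expressivity order. Uncertain contraries simulate uncertain preferences, using a fixed linear preference and premise-less rules. However, uncertain preferences cannot in general be eliminated once they are combined with a second source.
- Theorem 2 shows how far the upper bound by dependencies [11, Corollary 1] can be extended efficiently. Cubically many dependencies suffice for preferences, but each of the other sources can force exponentially many. For contraries, a framework described by $O(n^2)$ pairs can require $2^{\Omega(n^2)}$ dependencies.

Conjecture 1 of [11] concerns a different comparison, and we neither use nor study it.

## 2 Background

### 2.1 Abstract frameworks with uncertain defeats

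An **abstract argumentation framework** (AF) [4] is a pair $\langle A,D\rangle$ with $A$ finite and $D\subseteq A\times A$. We identify it with $D$ when $A$ is clear. A pair of arguments $\langle x,y\rangle$ is also written $xy$.

**Definition 1** ([2, 5, 11]). A **dep-IAF** is a tuple $\langle A,D^F,D^?,\Delta\rangle$, where $D^F,D^?\subseteq A\times A$ are disjoint and $\Delta$ is a set of **dependencies**. For non-empty $P,Q\subseteq D^?$, a relation $D$ satisfies the dependency

- $\mathsf{IMPLY}^\vee(P,Q)$ iff $P\not\subseteq D$ or $Q\cap D\neq\varnothing$;
- $\mathsf{OR}(Q)$ iff $Q\cap D\ne\varnothing$;
- $\mathsf{NAND}(P)$ iff $P\not\subseteq D$.

Its **completions** are the relations $D$ that satisfy $\Delta$ and $D^F\subseteq D\subseteq D^F\cup D^?$. It is a **def-IAF** if $\Delta=\varnothing$, a **dis-IAF** if all dependencies have the form $\mathsf{OR}(\{xy,yx\})$, and an **imp-IAF** if all are implications between singletons.

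**Definition 2** ([11]). Two frameworks are **equivalent** if a bijection between their arguments maps the completions of one onto those of the other. For classes of frameworks, $\mathsf X\preccurlyeq\mathsf Y$ means that every member of $\mathsf X$ is equivalent to a member of $\mathsf Y$. We write $\prec$ for the strict part of $\preccurlyeq$.

### 2.2 ASPIC⁺

**Definition 3** ([9, 11]). A **structured argumentation framework** (SAF) consists of:

- a language $L$;
- a contrariness relation $C\subseteq L\times L$, where $\langle\varphi,\psi\rangle\in C$ stands for $\varphi\in\overline\psi$;
- disjoint sets of strict and defeasible rules $\langle\Gamma,\varphi\rangle$, with $\Gamma\subseteq L$ finite and possibly empty;
- a name $\mathfrak n(r)\in L\cup\{\bot\}$ for each defeasible rule $r$, where $\bot\notin L$ means "unnamed";
- disjoint sets of axioms and ordinary premises;
- a binary relation $\le$ on arguments, with strict part $<$.

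If $\langle\varphi,\psi\rangle\in C$, then $\varphi$ is a **contradictory** of $\psi$ when the reverse pair is also in $C$, and a **contrary** of $\psi$ otherwise. Every formula must have a contradictory.

Each axiom or ordinary premise $\varphi$ gives an **argument** $[\varphi]$. A rule $\langle\Gamma,\varphi\rangle$, together with one argument $X_i$ concluding each member of $\Gamma$, gives an argument with that **top rule**. It is written $[X_1,\dots,X_k\twoheadrightarrow\varphi]$ if the rule is strict and $[X_1,\dots,X_k\Rightarrow\varphi]$ if it is defeasible. The order of the $X_i$ is immaterial. In each case the conclusion, $\mathsf{Conc}$, is $\varphi$. The **subarguments** of an argument are itself and the subarguments of its $X_i$. As in [11], there must be finitely many arguments.

Call $Y$ **exposed** if it is an ordinary premise or has a defeasible top rule. Let $\mathfrak n(Y)$ be the name of its top rule if that rule is defeasible, and $\bot$ in all other cases. The following is a compact restatement of [11, Definitions 6 and 8].

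**Definition 4.** Let $\mathsf{Conc}(X)=\varphi$ and $\mathsf{Conc}(Y)=\psi$. Then $X$ **directly defeats** $Y$ iff one of the following holds:

- **(U)** $\langle\varphi,\mathfrak n(Y)\rangle\in C$;
- **(R)** $Y$ is exposed, $\langle\varphi,\psi\rangle\in C$, and either $\langle\psi,\varphi\rangle\notin C$ or $X\not<Y$.

$X$ **defeats** $Y$ iff it directly defeats a subargument of $Y$.

Clause (U) is undercutting, and (R) covers rebutting and undermining. For a relation $E$ on arguments, let $E^\uparrow$ consist of all $XY$ such that $XY'\in E$ for some subargument $Y'$ of $Y$. Thus, if $E$ is direct defeat, then $E^\uparrow$ is defeat.

**Fact 1.** (a) Every defeater of a subargument of $Y$ defeats $Y$. (b) If $X$ directly defeats $Y$ and they have the same conclusion, then $Y$ defeats itself.

Both claims follow from Definition 4, the second because $Y\not<Y$.

## 3 ASPIC⁺ with uncertain contraries and names

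### 3.1 Definitions and examples

**Definition 5.** An **incomplete SAF** (ISAF) is like a SAF, except that:

- $\le$ is replaced by disjoint fixed and uncertain parts $\le^F$ and $\le^?$;
- $C$ is replaced by disjoint parts $C^F$ and $C^?$, where $C^F$ already gives each formula a contradictory;
- each defeasible rule $r$ has a finite non-empty set of **candidate names** $N(r)\subseteq L\cup\{\bot\}$.

A **structured completion** is a SAF obtained by choosing
$$\le^F\ \subseteq\ \le^*\ \subseteq\ \le^F\cup\le^?,\qquad C^F\subseteq C^*\subseteq C^F\cup C^?,\qquad \mathfrak n^*(r)\in N(r).$$
The **completions** of the ISAF are the defeat relations of its structured completions. We say that it **realises** this set of relations, up to renaming arguments.

**Definition 6.** Let $S\subseteq\{\mathrm{pref},\mathrm{con},\mathrm{nam}\}$. An **$S$-ISAF** is an ISAF in which $\le^?$ is empty unless $\mathrm{pref}\in S$, $C^?$ is empty unless $\mathrm{con}\in S$, and every $N(r)$ is a singleton unless $\mathrm{nam}\in S$.

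We omit braces around singletons. The pref-ISAFs are exactly those of [11]. A rule $r$ has the **optional name** $\nu$ if $N(r)=\{\nu,\bot\}$.

In our constructions, unmentioned components are empty and rules are unnamed unless stated otherwise. Each formula tacitly receives a fresh fixed contradictory that occurs nowhere else, and so causes no defeats.

**Example 1.** Let $a$ and $b$ be contradictory ordinary premises, with $a\le b$ and $b\le a$ both uncertain (compare [11, Example 2]). This pref-ISAF realises
$$W_1=\big\{\{ab\},\{ba\},\{ab,ba\}\big\}.$$

**Example 2.** Let $a=[\varphi]$ and $b=[\psi]$ be ordinary premises with $a<b$. Make $\langle\varphi,\psi\rangle$ fixed and $\langle\psi,\varphi\rangle$ uncertain. Without the uncertain pair, $\varphi$ is a contrary of $\psi$, so $a$ defeats $b$ despite the preference. With it, the preference applies and only $b$ defeats $a$. This con-ISAF realises
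$$W_2=\big\{\{ab\},\{ba\}\big\}.$$

So adding a pair to $C$ can remove a defeat. This effect drives both the simulation and the main lower bound below.

### 3.2 Simulating uncertain preferences

The first lemma builds on the disjunctive dependency observed in [11, Proposition 7].

**Lemma 1.** *The direct-defeat relations of the structured completions of a pref-ISAF are exactly the completions of some dis-IAF.*

*Proof.* Direct self-defeats do not depend on preferences. For distinct $X,Y$, the direct defeats between them depend only on their *state*: $X<^*Y$, $Y<^*X$, or neither, which we call a *tie*. The states of different unordered pairs are chosen independently. If both strict states are possible, then $XY$ and $YX$ are both in $\le^?$, so a tie is possible too. Hence either the state is constant or a tie is possible.

A constant state gives fixed defeats. Otherwise, let $T$ be the set of direct defeats between $X$ and $Y$ under a tie. The state $X<^*Y$ gives $T$ or $T\setminus\{XY\}$, and symmetrically for $Y<^*X$. So the possible values are $T$ alone, or $T$ with one defeat optional, or the three non-empty subsets of $\{XY,YX\}$. A dis-IAF can express each case. ∎

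**Lemma 2.** *Let $\langle A,E^F,E^?,\Delta\rangle$ be a dis-IAF and $\sqsubseteq$ a partial order on $A$. There is a con-ISAF, with a linear preference order and with arguments identified with $A$, whose subargument order is $\sqsubseteq$ and whose direct-defeat relations are exactly the completions of the dis-IAF.*

*Proof.* Remove any dependency $\mathsf{OR}(\{xx\})$ and make $xx$ fixed. For each $x\in A$, take fresh formulas $c_x,\nu_x$ and a defeasible rule $\langle\{c_z\mid z\sqsubset x\},c_x\rangle$ named $\nu_x$. By induction on $\sqsubseteq$, exactly one argument concludes $c_x$. Identify it with $x$. Its subarguments are the $z\sqsubseteq x$. Let $\le$ be any linear order on $A$.

Put $\langle c_x,\nu_y\rangle$ in $C^F$ if $xy\in E^F$, and in $C^?$ if $xy\in E^?$. Clause (U) then produces $E^F$ together with an arbitrary subset of $E^?$.

For each dependency $\mathsf{OR}(\{xy,yx\})$, with $x<y$, also put $\langle c_x,c_y\rangle$ in $C^F$ and $\langle c_y,c_x\rangle$ in $C^?$. As in Example 2, clause (R) produces exactly one of $xy$ and $yx$, and either can be chosen. Clause (U) may add the other. Thus exactly the three non-empty subsets occur, independently for each dependency. There are no other direct defeats. ∎

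**Proposition 1.**

1. *pref-ISAFs $\preccurlyeq$ con-ISAFs, and dis-IAFs $\preccurlyeq$ con-ISAFs.*
2. *def-IAFs $\preccurlyeq$ nam-ISAFs, and dis-IAFs $\preccurlyeq$ {pref, nam}-ISAFs.*

*Proof.* (1) For a pref-ISAF, apply Lemma 2 to its subargument order and the dis-IAF of Lemma 1. Direct defeats and subarguments are preserved, and hence so are defeats. For a dis-IAF, let $\sqsubseteq$ be equality.

(2) Represent each $y$ by $[\Rightarrow c_y]$. For each set $B$ consisting of all the fixed defeaters of $y$ and some of its uncertain defeaters, give the rule a fresh candidate name whose contraries are the $c_x$ with $x\in B$. This realises any def-IAF. For a dis-IAF, treat $\mathsf{OR}(\{xx\})$ as before. For each other dependency $\mathsf{OR}(\{xy,yx\})$, make $c_x,c_y$ contradictory and both preferences between $x$ and $y$ uncertain, as in Example 1. ∎

**Remark 1.** The simulation of preferences needs both a fixed preference and premise-less rules. Without strict preferences, defeat is monotone in $C$, so a con-ISAF has a least completion, which $W_1$ lacks. Without premise-less rules, the two arguments of $W_1$ must both be premises, since by Fact 1(a) neither is a subargument of the other. One must then be strictly preferred, and they can never defeat each other simultaneously.

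Encoding priorities by explicit exceptions is an old idea [8]. Proposition 1 additionally preserves the number of arguments and the entire set of possible defeat graphs.

### 3.3 Some negative results

The next lemma limits the ways in which one direct defeat can imply another.

**Lemma 3.** *Let $X,X',Y,Y'$ be arguments of an ISAF with $\mathsf{Conc}(X)\ne\mathsf{Conc}(X')$. Suppose that $Y$ and $Y'$ have no common top rule with more than one candidate name. If $X$ directly defeats $Y$ in one structured completion, and $X'$ does not directly defeat $Y'$ in a second, then some structured completion has both properties.*

*Proof.* Let $\varphi=\mathsf{Conc}(X)$ and $\varphi'=\mathsf{Conc}(X')$. Make the following choices.

- Name $Y$ as in the first completion and $Y'$ as in the second. The hypothesis makes these choices compatible. Choose other names arbitrarily.
- Select $\langle\alpha,\beta\rangle\in C^?$ iff $\alpha=\varphi$ or $\beta=\varphi'\ne\alpha$.
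- Select $\langle V,V'\rangle\in\ \le^?$ iff $V'=X$ or $V=X'$.

A direct defeat by $X$ survives the addition of pairs $\langle\varphi,\beta\rangle$ and the removal of pairs $\langle\alpha,\varphi\rangle$ with $\alpha\ne\varphi$. It depends on no other pairs. This includes the case $\mathsf{Conc}(Y)=\varphi$, where (R) says that $Y$ is exposed, $\langle\varphi,\varphi\rangle\in C$ and $X\not<Y$. We selected every uncertain pair of the first kind and none of the second. Moreover, $X<^*Y$ holds only if it holds in every structured completion. So $X$ directly defeats $Y$.

Dually, we selected no uncertain pair $\langle\varphi',\beta\rangle$ and every uncertain pair $\langle\alpha,\varphi'\rangle$ with $\alpha\neq\varphi'$. Also, $X'<^*Y'$ holds if it holds in any structured completion. So $X'$ does not directly defeat $Y'$. ∎

Call a set of completions **unnested** if, for any distinct $Y',Y$ that are each defeated in some completion, there is a completion in which some argument defeats $Y'$ but not $Y$. In an ISAF realising such a set, Fact 1(a) shows that none of these arguments is a proper subargument of another. Hence *all its defeats are direct*.

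Let $W_3=\{\varnothing,\{ab,ba\}\}$, the set of completions of an imp-IAF on two arguments.

**Proposition 2.** *No nam-ISAF realises $W_1$. No {pref, nam}-ISAF realises $W_2$. No ISAF realises $W_3$.*

*Proof.* All three sets are unnested. In any realisation, therefore, $a$ and $b$ have no proper subarguments and all defeats are direct. They do not share a top rule, since a premise-less rule produces only one argument.

($W_1$) In a nam-ISAF, $ab$ depends only on the name of $b$, and $ba$ only on the name of $a$. Each defeat can be absent, so both can be. But $\varnothing\notin W_1$.

($W_2$) Name $b$ as in a structured completion producing $ab$, and name $a$ as in one producing $ba$. Choose a tie between them if possible. Otherwise their state is constant, by the proof of Lemma 1. In either case both defeats hold, but $\{ab,ba\}\notin W_2$.

($W_3$) By Fact 1(b), $a$ and $b$ have different conclusions. Lemma 3 then gives a completion containing $ab$ but not $ba$. ∎

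**Proposition 3.** *nam-ISAFs $\not\preccurlyeq$ {pref, con}-ISAFs.*

*Proof.* Take four axioms $a_i=[\alpha_i]$ and the arguments $b=[\Rightarrow\psi]$ and $b'=[\Rightarrow\psi']$. Make $\alpha_3$ a contrary of $\psi$. Give the rule of $b$ an optional name with contraries $\alpha_1,\alpha_2$, and give the rule of $b'$ an optional name with contraries $\alpha_1,\dots,\alpha_4$. The defeaters of $b$ are $\{a_3\}$ or $\{a_1,a_2,a_3\}$. Independently, $b'$ is defeated by all the $a_i$ or by none. There are no other defeats, and this set of completions is unnested.

Suppose that a {pref, con}-ISAF realises it. By Lemma 3, applied to $a_ib'$ and $a_jb'$, all the $a_i$ have the same conclusion. In every structured completion, $a_3$ directly defeats $b$ and $a_4$ does not. So in every structured completion (U) fails for these attackers, $b$ is exposed, and the two conclusions are contradictory. Consequently, $a_i$ defeats $b$ iff $a_i\not<^*b$.

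Take a structured completion in which only $a_3$ defeats $b$. Replace the preferences between $a_1$ and $b$ by those of one in which $a_1$ defeats $b$. The defeaters of $b$ become $\{a_1,a_3\}$, a contradiction. ∎

In view of Proposition 1, one might expect uncertain preferences to be redundant whenever contraries are uncertain. They are not.

**Proposition 4.** *Neither {pref, con}-ISAFs nor {pref, nam}-ISAFs are $\preccurlyeq$ {con, nam}-ISAFs.*

*Proof.* Let $\varphi,\psi,\zeta$ be pairwise contradictory in $C^F$. Take the axiom $\varphi$, the ordinary premise $\zeta$, the strict rule $\langle\varnothing,\varphi\rangle$ and the defeasible rule $r=\langle\{\varphi\},\psi\rangle$. The arguments are
$$a_1=[\varphi],\quad a_2=[\twoheadrightarrow\varphi],\quad b_1=[a_1\Rightarrow\psi],\quad b_2=[a_2\Rightarrow\psi],\quad z=[\zeta].$$
Let $\le^F=\{a_1b_2,a_2b_1\}$ and $\le^?=\{a_1z,a_2z,b_1z,b_2z\}$. To obtain a {pref, con}-ISAF, name $r$ by $\nu$ and make $\langle\varphi,\nu\rangle$ uncertain. To obtain a {pref, nam}-ISAF, make that pair fixed and the name optional. Both have the following completions:

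- $a_1b_1$, $a_2b_2$, $zb_1$ and $zb_2$ are always present;
- $a_1b_2$ and $a_2b_1$ are both present or both absent;
- independently, any subset of $\{a_1,a_2,b_1,b_2\}$ defeats $z$.

There are no other defeats. In one completion, the defeater sets of $b_1,b_2,z$ are $\{a_1,z\}$, $\{a_2,z\}$ and $\{b_1\}$. So the set of completions is unnested.

Suppose that a {con, nam}-ISAF realises it. Apply Lemma 3 to $a_1b_2$ and $a_2b_1$. Either $a_1,a_2$ have the same conclusion, or $b_1,b_2$ share a top rule and hence a conclusion. In both cases we get two arguments $X,X'$ with the same conclusion, each of which can directly defeat $z$ while the other does not. If $X$ does so, then $X\not<z$ and $X'<z$. If $X'$ does so, then $X<z$. This is impossible, because the preference is fixed. ∎

We can now give the whole order.

**Theorem 1.** *Let $S,T\subseteq\{\mathrm{pref},\mathrm{con},\mathrm{nam}\}$.*

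1. *$S$-ISAFs $\preccurlyeq T$-ISAFs iff $S\subseteq T$, or $S=\{\mathrm{pref}\}$ and $\mathrm{con}\in T$.*
2. *def-IAFs $\preccurlyeq T$-ISAFs iff $\mathrm{con}\in T$ or $\mathrm{nam}\in T$.*
3. *dis-IAFs $\preccurlyeq T$-ISAFs iff $\mathrm{con}\in T$ or $\{\mathrm{pref},\mathrm{nam}\}\subseteq T$.*
4. *imp-IAFs $\not\preccurlyeq T$-ISAFs.*

*Proof.* The positive claims follow from inclusion and Proposition 1.

For the converse in (1), suppose that neither condition holds. If $\mathrm{con}\in S\setminus T$, use $W_2$. If $\mathrm{nam}\in S\setminus T$, use Proposition 3. Otherwise $S\setminus T=\{\mathrm{pref}\}$. If $\mathrm{con}\notin T$, then $T\subseteq\{\mathrm{nam}\}$ and we use $W_1$. If $\mathrm{con}\in T$, then $S$ contains pref and another source, so Proposition 4 applies.

For (2), no pref-ISAF realises a single argument with an uncertain self-defeat [11, Proposition 6]. Together with $W_1$, this also gives (3). Finally, $W_3$ gives (4). ∎

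**Corollary 1.** *pref-ISAFs $\prec$ con-ISAFs $\prec$ dep-IAFs.*

This uses the fact that dep-IAFs express every set of completions on a common domain [5], whose proof we recall next.

**Remark 2.** The witnesses for Theorem 1(1) use only fixed or optional names. That item therefore also holds if uncertain naming is restricted to optional names.

### 3.4 How many dependencies are needed

**Definition 7.** Let $\delta_S(n)$ be the least $k$ such that every $S$-ISAF with at most $n$ arguments is equivalent to a dep-IAF with at most $k$ dependencies.

A **cube** is a set of the form $\{D\subseteq A\times A\mid P\subseteq D,\ D\cap Q=\varnothing\}$. Intersections of cubes are cubes, possibly empty. The relations violating a dependency form a cube. Conversely, when $D^?=A\times A$, every cube other than the whole space arises in this way.

So if the non-completions of an ISAF are a union of $k$ cubes, then $k$ dependencies suffice. Singletons are cubes, which gives
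$$\delta_S(n)\le 2^{n^2}.$$

For lower bounds we adapt a standard method for conjunctive normal forms [3, 6]. A set $\mathcal F$ of non-completions is **fooling** if, for all distinct $D,D'\in\mathcal F$, some completion lies between $D\cap D'$ and $D\cup D'$.

**Lemma 4.** *If an ISAF with $n$ arguments has a fooling set $\mathcal F$, then every equivalent dep-IAF has at least $|\mathcal F|-n^2$ dependencies.*

*Proof.* The non-completions of a dep-IAF with $k$ dependencies are a union of at most $k+n^2$ cubes: one for each dependency and one for each pair outside $D^?$. A cube containing $D$ and $D'$ contains everything between $D\cap D'$ and $D\cup D'$. So each of these cubes contains at most one member of $\mathcal F$. ∎

Our main construction hides a chain of quadratically many implications in the contrariness relation. Each link can be enforced in two ways, and no dependency can handle two different ways of enforcing the whole chain. As in [11, Example 1], names of rules may be conclusions of arguments.

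**Proposition 5.** *Let $m\ge1$, $n=24m+12$ and $\ell=n^2/144-2$. There is a con-ISAF with $n$ arguments and $O(n)$ formulas such that every equivalent dep-IAF has at least $2^\ell-n^2$ dependencies, and has a dependency mentioning at least $\ell$ defeats. Its preference is a total preorder with two levels. It has no axioms, strict rules or premise-less rules, and no argument ever defeats itself.*

*Proof.* **A long trail.** Take two cycles of formulas, $u_i$ for $i\in\mathbb Z_{2m}$ and $v_j$ for $j\in\mathbb Z_{2m+2}$. Let $\Phi$ be their union, and put $\sigma(u_i)=u_{i+1}$ and $\sigma(v_j)=v_{j+1}$. Define
$$f_{2i}=u_i,\qquad f_{2i+1}=v_i\qquad(i\ge0),$$
reducing the indices of $u$ and $v$ modulo the cycle lengths. Then $\sigma(f_t)=f_{t+2}$.

Note that $\ell=4m(m+1)-1$. The unordered pairs $\{f_t,f_{t+1}\}$ for $0\le t\le\ell$ are pairwise distinct. Indeed, they are the pairs $\{u_i,v_i\}$ and $\{u_{i+1},v_i\}$ for $0\le i<2m(m+1)$. Both cycle lengths are even, so parity separates the two kinds. Within one kind, a pair determines $i$ modulo $\operatorname{lcm}(2m,2m+2)=2m(m+1)$.

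**The framework.** For $\varphi\in\Phi$ and $s\in\{0,1,2\}$, take an ordinary premise $q_{\varphi,s}$ and a defeasible rule $\langle\{q_{\varphi,s}\},\varphi\rangle$ named $\sigma(\varphi)$. This gives the $6(4m+2)=n$ arguments
$$Q_{\varphi,s}=[q_{\varphi,s}],\qquad Y_{\varphi,s}=[Q_{\varphi,s}\Rightarrow\varphi].$$
The lower preference level consists of the $Y_{\varphi,0}$. Contrariness has three kinds of pairs.

- *Backward pairs.* For $0\le t<\ell$, the pair $\langle f_{t+1},f_t\rangle$ is fixed.
- *Forward pairs.* The pair $\langle f_t,f_{t+1}\rangle$ is fixed for $t=0$, uncertain for $0<t<\ell$, and absent for $t=\ell$.
- *Masks.* These are the pairs $\langle\varphi,q_{\psi,s}\rangle$ with $\varphi,\psi$ on different cycles. For $0\le t<\ell$ and $s\in\{1,2\}$, the mask $\mu_{t,s}=\langle f_{t+1},q_{f_t,s}\rangle$ is uncertain. Every other mask is fixed.

The distinctness proved above makes these prescriptions consistent and the uncertain pairs distinct. A structured completion is thus a set $M$ of uncertain masks together with bits $x_0,\dots,x_\ell$ recording which forward pairs are present. The only constraints are $x_0=1$ and $x_\ell=0$.

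**Its defeats.** Premises defeat nothing, and there are no defeats between arguments indexed by the same cycle. Let $\varphi,\psi$ lie on different cycles. Since masks express contraries, $Y_{\varphi,s'}$ defeats $Q_{\psi,s}$ exactly when $\langle\varphi,q_{\psi,s}\rangle$ is present. In that case it also defeats $Y_{\psi,s}$.

The defeat of $Y_{\psi,s}$ by $Y_{\varphi,s'}$ can therefore fail only if $\varphi=f_{t+1}$, $\psi=f_t$ and $s\in\{1,2\}$ for some $t<\ell$. If $s'\neq0$, the backward pair still guarantees it by (R). If $s'=0$, then (R) holds iff $x_t=0$. Since $\sigma(f_t)=f_{t+2}$, clause (U) holds iff $x_{t+1}=1$. Hence
$$Y_{f_{t+1},0}\text{ defeats }Y_{f_t,s}\iff \mu_{t,s}\in M\ \text{ or }\ x_t=0\ \text{ or }\ x_{t+1}=1.\tag{$*$}$$

**A fooling set.** Let $D(M)$ consist of the defeats on premises given by $M$ and the fixed masks, together with all pairs $Y_{\varphi,s'}Y_{\psi,s}$ with $\varphi,\psi$ on different cycles. We claim that
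$$D(M)\text{ is a completion}\iff\{\mu_{t,1},\mu_{t,2}\}\subseteq M\text{ for some }t.$$

A structured completion producing $D(M)$ must select exactly the uncertain masks in $M$, because they can be read off the defeats on premises. Since $x_0=1$ and $x_\ell=0$, some $t$ has $x_t=1$ and $x_{t+1}=0$. By $(*)$, both masks at $t$ belong to $M$. Conversely, given such a $t$, set $x_i=1$ exactly for $i\le t$. Then all the defeats in $(*)$ hold. This proves the claim.

Consider the $2^\ell$ sets $M$ that contain exactly one mask for each $t$. They give distinct non-completions $D(M)$. For two different such sets, $D(M)\cup D(M')=D(M\cup M')$ is a completion. These relations form a fooling set, and Lemma 4 gives the first bound.

Finally, fix one such $M$. Adding any one of its $\ell$ missing masks turns $D(M)$ into a completion, and these $\ell$ changes affect disjoint sets of defeats. A cube of non-completions containing $D(M)$ must therefore prescribe at least $\ell>1$ pairs. Among the cubes in the proof of Lemma 4, such a cube can only come from a dependency mentioning at least $\ell$ defeats. ∎

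For uncertain names, we can determine the leading constant in the exponent.

**Proposition 6.** *Fix $h\ge1$. For each $k\geq1$ there is a nam-ISAF with $n=k(h+2)$ arguments, of size polynomial in $n$, such that every equivalent dep-IAF has at least $(kh)!/(h!)^k-n^2$ dependencies.*

*Proof.* Let $I=\{1,\dots,kh\}$. Take axioms $\alpha_i$ for $i\in I$, defeasible rules $r_j=\langle\{\alpha_j\},\chi\rangle$ for $1\le j\le k$, and a defeasible rule $r=\langle\{\chi\},\psi\rangle$. The arguments are
$$X_i=[\alpha_i],\qquad Z_j=[X_j\Rightarrow\chi],\qquad Y_j=[Z_j\Rightarrow\psi].$$
For each $h$-element set $H\subseteq I$, give each $r_j$ a fresh candidate name whose contraries are the $\alpha_i$ with $i\notin H$. For each $e\in I$, give $r$ a fresh candidate name whose contraries are the $\alpha_i$ with $i\ne e$.

A structured completion chooses a tuple $\mathbf H=(H_1,\dots,H_k)$ and an element $e$. Then $X_i$ defeats $Z_j$ iff $i\notin H_j$, and defeats $Y_j$ iff $i\notin H_j$ or $i\ne e$. There are no other defeats. Hence
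$$D(\mathbf H)=\{X_iZ_j\mid i\notin H_j\}\cup\{X_iY_j\mid i\in I,\ 1\le j\le k\}$$
is a completion iff the $H_j$ do not cover $I$.

Each of the $(kh)!/(h!)^k$ ordered partitions of $I$ into $h$-element blocks thus gives a different non-completion. Given distinct partitions $\mathbf H,\mathbf H'$, replace one block $H_j\ne H'_j$ of $\mathbf H$ by $H'_j$. The new tuple misses the elements of $H_j\setminus H'_j$, so it gives a completion. This completion agrees on every pair with $D(\mathbf H)$ or with $D(\mathbf H')$. The non-completions therefore form a fooling set, and Lemma 4 applies. ∎

**Proposition 7.** *A {pref, nam}-ISAF with $n$ arguments is equivalent to a dep-IAF with at most $n(2n+1)^n+2n^3+n^2$ dependencies. For a pref-ISAF, $n^3+3n^2$ suffice.*

*Proof.* Apply Lemma 1 after making all rules unnamed. This gives a dis-IAF $\langle A,E^F,E^?,\Delta\rangle$ whose completions $E$ are the possible sets of (R)-defeats. Let $U(\mathfrak n^*)$ be the set of (U)-defeats under a naming $\mathfrak n^*$. The completions of the ISAF are the relations $(E\cup U(\mathfrak n^*))^\uparrow$, with $E$ and $\mathfrak n^*$ chosen independently.

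For $D\subseteq A\times A$, call $XY\in D$ *minimal* if $XY'\notin D$ for every proper subargument $Y'$ of $Y$. Let $B(D)$ be the set of minimal pairs outside $E^F\cup E^?$. Then $D$ is a completion iff:

1. $D^\uparrow=D$;
2. $E^F\subseteq D$ and $D$ satisfies $\Delta$;
3. $B(D)\subseteq U(\mathfrak n^*)\subseteq D$ for some naming $\mathfrak n^*$.

These conditions are necessary because $\Delta$ contains only disjunctions and minimal defeats are direct. For sufficiency, take $E=D\cap(E^F\cup E^?)$, which is a completion of the dis-IAF by (2). By (3), $E\cup U(\mathfrak n^*)$ is contained in $D$ and contains all its minimal pairs. By (1), its upward closure is $D$.

The failures of (1) and (2) are unions of at most $n^3$ and $n^2$ cubes, respectively. For (3), group together arguments with the same defeasible top rule. Every other argument forms its own group, with the single candidate $\bot$. Each group chooses its name $\nu$ independently.

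For $X\in A$ and $Y$ in a group, condition (3) *demands* that
$$\langle\mathsf{Conc}(X),\nu\rangle\in C\ \text{ if }XY\in B(D),\qquad \langle\mathsf{Conc}(X),\nu\rangle\notin C\ \text{ if }XY\notin D.$$
Index each demand by $X$, $Y$ and its sign. The relations $D$ making a given demand form a cube. If no candidate of a group meets some selection of its demands, then the intersection of their cubes consists of non-completions.

Suppose that $D$ fails (3). Then no candidate of some group meets all the demands on it. If two of these demands have the same $X$ and opposite signs, select those two. There are at most $n^3$ such selections. Otherwise, demands with the same $X$ say the same thing, and we select at most one for each $X$ without losing any. Over all groups, there are at most $n(2n+1)^n$ such selections. The resulting cubes cover all failures of (3), which proves the first bound.

If every group has only one candidate, we select a single violated demand. There are at most $2n^2$ demands, which proves the second bound. ∎

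**Theorem 2.** *For non-empty $S\subseteq\{\mathrm{pref},\mathrm{con},\mathrm{nam}\}$,*
$$\delta_S(n)=\begin{cases}\Theta(n^3)&\text{if }S=\{\mathrm{pref}\},\\ n^{(1+o(1))n}&\text{if }\mathrm{nam}\in S\text{ and }\mathrm{con}\notin S,\\ 2^{\Theta(n^2)}&\text{if }\mathrm{con}\in S.\end{cases}$$

*Proof.* The upper bounds are Proposition 7 and $\delta_S(n)\le2^{n^2}$.

The function $\delta_S$ is non-decreasing, so Proposition 5 gives $\delta_S(n)\ge2^{(1/144-o(1))n^2}$ in the third case. In the second, Proposition 6 and Stirling's formula give
$$\liminf_{n\to\infty}\frac{\log\delta_S(n)}{n\log n}\ge\frac h{h+2}$$
for every $h$, as required.

For the first case, take $m$ axioms $X_i$, $m$ ordinary premises $Y_j$, and $m$ arguments $Z_k=[Y_1,\dots,Y_m\Rightarrow\gamma_k]$. Make each axiom contradictory to the conclusions of all $Y_j$ and $Z_k$, and make all preferences $X_i\le Y_j$ and $X_i\le Z_k$ uncertain. The completions are the sets of pairs $X_iY_j$ and $X_iZ_k$ in which $X_iY_j$ implies $X_iZ_k$ for all $i,j,k$. Consider the $m^3$ non-completions
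$$D_{ijk}=\{X_iY_j\}\cup\{X_{i'}Z_{k'}\mid(i',k')\neq(i,k)\}.$$
If two of them have different $(i,k)$, their union is a completion. If they differ only in $j$, their intersection is. Lemma 4 gives $\delta_S(3m)\ge m^3-9m^2$. ∎

These bounds concern dependencies, and other abstract formalisms may be more concise. Constrained IAFs, for instance, allow arbitrary propositional constraints [7]. When contraries and names are both uncertain, a conditional lower bound applies to them too.

**Proposition 8.** *Consider a formalism in which one can decide in polynomial time whether a given AF is a completion of a given framework. If every finite {con, nam}-ISAF has an equivalent of polynomial size in that formalism, then $\mathrm{NP}\subseteq\mathrm{P/poly}$.*

*Proof.* Let $V=\{1,\dots,k\}$. Take an axiom $X_e=[\alpha_e]$ for each two-element set $e\subseteq V$. For $v\in V$, take an ordinary premise $Q_v=[q_v]$ and an argument $Y_v=[Q_v\Rightarrow\psi_v]$. All rules have the same three candidate names $\nu_1,\nu_2,\nu_3$. All pairs $\langle\alpha_e,q_v\rangle$ and $\langle\alpha_e,\nu_i\rangle$ are uncertain.

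For a graph $G$ on $V$, form $D_G$ by starting with all pairs $X_eQ_v$ and $X_eY_v$. For each edge $e=\{v,w\}$ with $v<w$, delete $X_eQ_v$, $X_eQ_w$ and $X_eY_w$.

If $D_G$ is a completion, then for each such edge $X_e$ undercuts $Y_v$ but not $Y_w$. The chosen names therefore form a proper 3-colouring of $G$. Conversely, given a proper 3-colouring, choose names accordingly. Select the pairs $\langle\alpha_e,q_v\rangle$ with $X_eQ_v\in D_G$ and, for each edge $e=\{v,w\}$ with $v<w$, the pair $\langle\alpha_e,\mathfrak n^*(Y_v)\rangle$. This produces $D_G$.

The ISAF depends only on $k$. Its polynomial-size equivalent, together with the bijection between their arguments, thus serves as advice for deciding 3-colourability in polynomial time. ∎

## 4 Conclusion

**Recap.** The eight combinations of uncertain preferences, contraries and names have pairwise different expressive power. The table shows which classes each non-empty combination can simulate, and the worst-case cost of translating it into dep-IAFs. The negative entries in the first row follow from [11].

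| Uncertain components | pref-ISAFs | def-IAFs | dis-IAFs | imp-IAFs | Dependencies |
|---|---|---|---|---|---|
| pref | yes | no | no | no | $\Theta(n^3)$ |
| nam | no | yes | no | no | $n^{(1+o(1))n}$ |
| pref, nam | yes | yes | yes | no | $n^{(1+o(1))n}$ |
| any set containing con | yes | yes | yes | no | $2^{\Theta(n^2)}$ |

**Future work.** For uncertain contraries, our bounds on the coefficient of $n^2$ in the exponent are $1/144$ and $1$, and we have not closed this gap. One could also require the two directions of an uncertain contradiction to be resolved together. This would make $W_3$ realisable and calls for a separate analysis. Finally, we have not considered uncertain priorities on rules and premises, whose liftings correlate the preferences between different pairs of arguments.
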